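# Approximation Thresholds for Robust Resource Allocations in Hereditary Classes of Temporal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimising the worst-case makespan of a temporal network is $\mathcal{NP}$-hard. We ask which approximation guarantees can be gained by restricting the shape of the network, and we answer this question for every class of networks that is closed under the deletion of tasks. We assume that the allocations and the uncertain parameters range over explicitly given polytopes, and that the durations are non-negative and affine in each of the two. For networks with $n$ tasks, the best ratio attainable in polynomial time is then a positive integer, $n^{j/(2j+1)}$ for a positive integer $j$, or $n^{1/2}$. The integer thresholds are exact unless $\mathcal P=\mathcal{NP}$. The other thresholds allow for randomisation, are determined up to factors $n^{\epsilon}$ and polylogarithmic factors in the number of inequalities of the uncertainty set, and assume that Clique has no randomised fixed-parameter algorithm. The classification rests on an unconditional structure theorem: if a network excludes a fixed series-parallel network, then its makespan is approximated within a polylogarithmic factor by a max-plus formula of linear size and bounded depth.

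**Keywords:** Robust Optimisation · Temporal Networks · Approximation Threshold · Hereditary Class

## 1 Introduction

Projects, production plans and digital circuits consist of tasks that must respect precedences. We represent such a *temporal network* by a partial order $G=(V,\preceq)$ on $n$ tasks. A *chain* is a set of pairwise comparable tasks, that is, a subset of a task path. For durations $d\in\mathbb R^V_+$, the makespan is

$$M_G(d)=\max\Big\{\sum_{v\in C}d_v \,:\, C \text{ is a chain of } G\Big\}.$$

If the durations depend on a resource allocation $x\in X$ and on uncertain parameters $\xi\in\Xi$, we arrive at the robust resource allocation problem

$$\min_{x\in X}F(x),\qquad\text{where}\qquad F(x)=\max_{\xi\in\Xi}M_G\big(d(x;\xi)\big).\tag{$\mathcal{RTN}$}$$

Wiesemann, Kuhn and Rustem [19] prove that $\mathcal{RTN}$ is $\mathcal{NP}$-hard, and they construct convergent bounds on its optimal value. Their negative results use networks of special shapes. Affine decision rules fail on a sequence of two-task stages, and the hardness proof uses a sequence of wider stages. It is natural to ask whether such shapes are the only source of difficulty, and how much is gained by excluding them.

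In this paper we determine the approximability of $\mathcal{RTN}$ under polyhedral uncertainty for every *hereditary* class of networks, that is, for every restriction that can be expressed by forbidding subnetworks. Subject to the assumptions and tolerances in Theorem 2.1, the possible thresholds form the list

$$1,\ 2,\ 3,\ \ldots;\qquad n^{1/3},\ n^{2/5},\ n^{3/7},\ \ldots;\qquad n^{1/2}.$$

For example, no class has threshold $3/2$, $\log n$ or $n^{1/4}$. The position of a class in the list depends only on the series-parallel networks that it contains, even if most of its members are not series-parallel. The reason is a decomposition of arbitrary networks that exclude a series-parallel one (Theorem 3.1), which may be of independent interest.

Section 2 fixes the model, reviews related work and states the classification. Section 3 proves the structure theorem. Sections 4 and 5 establish the lower and upper bounds on the thresholds, respectively. Section 6 evaluates the thresholds of specific classes, and Section 7 concludes.

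**Notation** We write $[k]=\{1,\ldots,k\}$ and $d(Q)=\sum_{v\in Q}d_v$. A set $Q\subseteq V$ induces a *subnetwork*, whose makespan is $M_Q$. Note that $M_Q$ is monotone and sub-additive in $Q$. A network is *$H$-free* if none of its subnetworks is isomorphic to $H$. Its *width* is the largest number of pairwise incomparable tasks. By Dilworth's theorem [10], a network of width $w$ is a union of $w$ chains. The *interval* $[a,b]$ is the set $\{v: a\preceq v\preceq b\}$. Throughout, $m$ is the number of inequalities that describe $\Xi$, and

$$\lambda=\log_2(4n),\qquad \ell=\log_2(4mn).$$

## 2 Approximation Thresholds

We first specify the instances that we consider. We then discuss earlier work and state the main result.

### 2.1 The Approximation Problem

An instance consists of a network $G$, nonempty rational polytopes $X$ and $\Xi$ given by linear inequalities, and a rational map $d:X\times\Xi\to\mathbb R^V_+$ that is affine in each argument. A *$\rho$-approximation* is a polynomial-time algorithm that returns an allocation $x\in X$ and a bound $\tau$ with

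$$F(x)\le\tau\le\rho\,\min_{x'\in X}F(x').$$

A randomised algorithm must succeed with probability at least $2/3$. The class of networks is fixed, and the degree of the running time may depend on it.

Some of our lower bounds use the following standard hypothesis. It follows from the randomised exponential time hypothesis [7].

**(H)** No bounded-error randomised algorithm decides in time $f(k)N^{\mathcal O(1)}$, for any function $f$, whether a graph on $N$ vertices has a clique of size $k$.

### 2.2 Literature Review

The bounds of [19] converge after finitely many steps, but they come without a polynomial-time guarantee. Wu, Demeulemeester and Matuschke [20] prove hardness for a continuous knapsack uncertainty set, as well as constant-factor inapproximability for a discrete model with delay groups. For two-stage linear programs with uncertain right-hand sides, Bertsimas and Goyal [4] show under sign conditions that affine decision rules lose a factor of the order of the square root of the number of constraints. El Housni, Foussoul and Goyal [11] obtain polylogarithmic ratios for covering recourse and packing uncertainty sets. Leclère [15] characterises when affine rules are exact for all uncertainty sets and right-hand sides. We are not aware of a classification of approximation ratios by forbidden subnetworks.

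On the combinatorial side, graphs that exclude a complete multipartite graph with parts of size two have polynomially many maximal cliques [1]. This yields the threshold 1 in our list. Chudnovsky, Ajaykrishnan and Lokshtanov [8] exclude larger parts and cover all cliques by quasi-polynomially many sets of polylogarithmic independence number. Lemma 3.1 gives a polynomial cover of this kind for partial orders. Altomare [2] describes the hereditary classes that consist of series-parallel orders, whereas Theorem 3.1 concerns arbitrary orders.

We borrow several techniques. The dyadic grouping in Lemma 3.3 is familiar from subcolourings of interval graphs [5]. Section 4 uses lossless expanders and list recovery, see [13]. Parameterised hardness has been applied to convex maximisation over polytopes in [14]. Section 5 uses the liftings of [16, 18] and the splitting property of antiblocking sets [9]. It also uses an entropy bound on dual multipliers, an idea that comes from lower bounds for extended formulations [6].

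### 2.3 The Classification

The *series composition* $\mathrm S^k(H)$ consists of $k$ copies of $H$, where every task of a copy precedes all tasks of the later copies. The *parallel composition* $\mathrm P^k(H)$ consists of $k$ mutually incomparable copies. A network is *series-parallel* if it can be built from single tasks by composing networks in series and in parallel. Let $\bullet$ be a single task, and define

$$A^k_w=\mathrm S^k(\mathrm P^w(\bullet)),\qquad T^k_0=\bullet,\qquad T^k_{j+1}=\mathrm S^k\big(\mathrm P^k(T^k_j)\big).$$

Thus $A^k_w$ has $k$ stages of $w$ tasks each, and $T^k_j$ nests such stages to depth $j$.

A class $\mathcal G$ of networks is *hereditary* if it is closed under isomorphism and subnetworks. For a nonempty hereditary class, we set

$$w(\mathcal G)=\sup\big(\{1\}\cup\{w: A^k_w\in\mathcal G\ \ \forall k\}\big),\qquad j(\mathcal G)=\sup\{j: T^k_j\in\mathcal G\ \ \forall k\}.$$

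Since $T_1^k=A^k_k$, the value $w(\mathcal G)$ is finite if and only if $j(\mathcal G)=0$.

**Theorem 2.1** *Let $\mathcal G$ be a nonempty hereditary class, let $w=w(\mathcal G)$ and $j=j(\mathcal G)$, and consider the instances of Section 2.1 with $G\in\mathcal G$. Fix any $\epsilon>0$ and $c'\geq 0$.*

*(a) If $j=0$, there is a deterministic $w$-approximation. If $w\ge2$, there is no deterministic $(w-\epsilon)$-approximation unless $\mathcal P=\mathcal{NP}$.*

*(b) If $1\le j<\infty$, there is a randomised $n^{j/(2j+1)}\ell^{\,c}$-approximation, where $c$ depends only on $\mathcal G$. Under (H), there is no randomised $n^{j/(2j+1)-\epsilon}\ell^{\,c'}$-approximation.*

*(c) If $j=\infty$, there is a deterministic $2\sqrt n$-approximation. Under (H), there is no randomised $n^{1/2-\epsilon}\ell^{\,c'}$-approximation.*

*The lower bounds hold already if $X$ is a singleton.*

**Remark.** The ratios are measured in the number of tasks, not in the input length. The hard instances for (b) and (c) have uncertainty sets whose descriptions are not polynomially bounded in $n$.

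The theorem follows from Propositions 4.1, 4.2, 5.1 and 5.3.

## 3 Max-Plus Problem Formulation

In this section we show that an excluded series-parallel network forces the makespan to be close to a small formula. The proof alternates between two decompositions. An excluded series composition produces a maximum, and an excluded parallel composition produces a sum. The excluded network is fixed, so all constructions run in polynomial time.

**Lemma 3.1** *Let $H$ have neither a least nor a greatest task, and let $G$ be $\mathrm S^k(H)$-free. Then there is a nondecreasing map $\mathrm{rk}:V\to\{0,\ldots,k-1\}$ such that $[a,b]$ is $H$-free whenever $a\preceq b$ and $\mathrm{rk}(a)=\mathrm{rk}(b)$.*

**Proof** Let $\mathrm{rk}(v)$ be the largest $r$ such that the tasks strictly below $v$ contain a copy of $\mathrm S^r(H)$. A copy of $H$ in $[a,b]$ contains neither $a$ nor $b$. It therefore lies strictly below $b$ and above all predecessors of $a$, which implies $\mathrm{rk}(b)>\mathrm{rk}(a)$. ∎

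There can be quadratically many such intervals. The next lemma replaces them by sets of linear total size.

**Lemma 3.2** *Under the assumptions of Lemma 3.1, we can construct $H$-free sets $Q_1,\ldots,Q_r\subseteq V$ with $\sum_i|Q_i|\le 4n$ and*

$$\max_i M_{Q_i}\le M_G\le k\lambda^2\max_i M_{Q_i}.$$

**Proof** We first show that every $W\subseteq V$ has a family of subsets with three properties. Each subset has a lower bound in $W$, the total size is at most $2|W|$, and every chain in $W$ is covered by at most $\lambda$ of the subsets.

Among the remaining tasks of $W$, choose a *pivot* $p$ with the largest number of remaining tasks $v\succeq p$. Remove these tasks, and repeat. The sizes of the removed batches are nonincreasing. Let phase $e$ consist of the batches with sizes in $[2^e,2^{e+1})$, and let $W^e$ be their union. For each pivot $p$ of phase $e$, we add the set $\{v\in W^e: v\succeq p\}$ to the family.

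This set has fewer than $2^{e+1}$ tasks, because $p$ and all of $W^e$ were present when the phase began. The phase has at most $|W^e|/2^e$ pivots, which proves the size bound. A chain in $W^e$ is contained in the set of the pivot that removed its least task. As there are at most $\lambda$ phases, the covering property follows.

We apply this construction to each level set of $\mathrm{rk}$. We then apply it with the order reversed to each resulting set. Every final set lies in an interval whose endpoints have equal rank, so it is $H$-free. The total size is at most $4n$, and every chain is covered by at most $k\lambda^2$ final sets. ∎

We now turn to excluded parallel compositions.

**Lemma 3.3** *If $G$ is $\mathrm P^k(H)$-free, we can partition $V$ into $\mathrm S^7(H)$-free sets $Q_1,\ldots,Q_r$ with*

$$M_G\le\sum_i M_{Q_i}\le(2\lambda)^{k-1}M_G.$$

**Proof** The first inequality holds for every partition. We prove the second by induction on $k$. For $k=1$, we take $V$ itself.

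Let $k\ge2$. Choose a longest sequence $a_1\prec\cdots\prec a_s$ such that a copy $H_l$ of $H$ lies strictly between $a_l$ and $a_{l+1}$ for each $l<s$. For $v\in V$, define

$$\alpha(v)=\max\big(\{0\}\cup\{l:a_l\preceq v\}\big),\qquad \beta(v)=\min\big(\{s+1\}\cup\{l:v\preceq a_l\}\big).$$

Transitivity gives two facts.

(i) If $\beta(u)\le\alpha(v)$, then $u\preceq v$.

(ii) If $\alpha(v)+1\le l\le\beta(v)-2$, then $v$ is incomparable to every task of $H_l$.

We divide the tasks into coloured groups such that groups of equal colour are in series.

Call $v$ *short* if $\beta(v)\le\alpha(v)+2$. The short tasks with $\alpha(v)=l$ form a group, which we colour by the parity of $l$. By (i), groups of equal colour are in series. Suppose that group $l$ contains a copy of $\mathrm S^7(H)$. Pick tasks $c_1,\ldots,c_4$ from its first, third, fifth and seventh copy of $H$. Then

$$a_1,\ldots,a_{l-1},\ c_1,\ldots,c_4,\ a_{l+3},\ldots,a_s$$

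is an admissible sequence with more than $s$ terms, a contradiction. Hence the short groups are $\mathrm S^7(H)$-free.

For every other task $v$, the range of indices in (ii) is nonempty. We assign $v$ to the index $l$ in this range that is divisible by the highest power of two, say $2^e$. The tasks assigned to $l$ form a *long* group. By (ii), this group is incomparable to $H_l$, so it is $\mathrm P^{k-1}(H)$-free. The numbers $l\pm2^e$ are divisible by $2^{e+1}$ and thus lie outside the range. Therefore

$$\alpha(v)\ge l-2^e\qquad\text{and}\qquad\beta(v)\le l+2^e+1 .$$

We colour the group by $e$ and the parity of $\lfloor l/2^{e+1}\rfloor$. The indices of two groups of equal colour differ by at least $2^{e+2}$, so these groups are in series by (i).

We have used at most $2+2(\log_2n+1)=2\lambda$ colours. The makespans of the groups of one colour sum to at most $M_G$. It remains to apply the induction hypothesis to each long group. ∎

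A *$0$-formula* is a variable $d_v$, and an *$(r+1)$-formula* is a maximum of sums of $r$-formulas. The *size* of a formula is the number of occurrences of variables. We write $f\approx f'$ if $\lambda^{-c}f\le f'\le\lambda^cf$ on $\mathbb R^V_+$ for a constant $c$ that depends only on the excluded network.

**Theorem 3.1** *Fix $r\ge1$ and $k\ge2$. For every $T^k_r$-free network $G$, we can construct in polynomial time an $r$-formula $f$ of size at most $4^rn$ with $f\approx M_G$.*

**Proof** We use induction on $r$. Lemma 3.2 with $H=\mathrm P^k(T^k_{r-1})$ gives $M_G\approx\max_iM_{Q_i}$, where the sets $Q_i$ are $\mathrm P^k(T^k_{r-1})$-free and have total size at most $4n$.

If $r=1$, each $Q_i$ has width less than $k$. Hence $M_{Q_i}(d)\le d(Q_i)\le kM_{Q_i}(d)$, and we take $f=\max_i d(Q_i)$.

If $r\ge2$, Lemma 3.3 partitions $Q_i$ into $\mathrm S^7(T^k_{r-1})$-free sets $Q_{il}$ with $M_{Q_i}\approx\sum_lM_{Q_{il}}$. The network $\mathrm S^7(T^k_{r-1})=\mathrm S^{7k}(\mathrm P^k(T^k_{r-2}))$ is a subnetwork of $T^{7k}_{r-1}$. The sets $Q_{il}$ are thus $T^{7k}_{r-1}$-free, and the induction hypothesis applies to them. ∎

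Every series-parallel network is a subnetwork of some $T^k_r$, so the theorem applies whenever a series-parallel network is excluded.

For our algorithm it is convenient to have formulas of a regular shape. A *balanced network $B$ of depth $j$* has tasks $(t_1,a_1,\ldots,t_j,a_j)\in[L_1]\times[w_1]\times\cdots\times[L_j]\times[w_j]$ and makespan

$$M_B(d)=\sum_{t_1}\max_{a_1}\cdots\sum_{t_j}\max_{a_j}\ d_{(t_1,a_1,\ldots,t_j,a_j)}.$$

In other words, the first coordinate in which two tasks differ decides their relation. They are ordered by that coordinate if it is some $t_i$, and they are incomparable otherwise. Every such network is a subnetwork of $T^k_j$ for large $k$.

**Corollary 3.1** *Fix $j\ge1$ and $k\ge 2$. For every $T^k_{j+1}$-free network $G$, we can construct in polynomial time balanced networks $B_s$ of depth $j$ with at most $4^{2j+1}n$ tasks each, together with 0/1-matrices $\Pi_s$, such that $M_G(d)\approx\max_sM_{B_s}(\Pi_sd)$.*

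**Proof** Write the $(j+1)$-formula of Theorem 3.1 as $\max_if_i$. We regard each innermost sum as one leaf. Then $f_i$ is a tree with at most $4^{j+1}n$ leaves and $2j$ layers of operations, which alternate between sums and maxima and start with a sum.

The *type* of a leaf is the vector $(e_0,\ldots,e_{2j})$, where $e_h$ is the rounded-down binary logarithm of the number of leaves below its ancestor at depth $h$. There are $\mathcal O(\lambda^{2j})$ types. By monotonicity and sub-additivity, $f_i$ lies between the maximum and the sum of its restrictions to the leaves of one type.

In such a restriction, a node at depth $h$ has at most $2^{e_h-e_{h+1}+1}$ children. Padding with leaves of duration zero yields a balanced network with $2^{e_0+2j}\le4^{2j+1}n$ tasks. ∎

The outermost maximum has become an enumeration, and the innermost sums have become task durations. This is why excluding depth $j+1$ leads to networks of depth exactly $j$.

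## 4 Lower Bounds

In this section $X$ is a singleton, and $F$ denotes the worst-case makespan. If a reduction produces an empty set $\Xi$, we detect this by linear programming and answer 'no'. This cannot happen for yes-instances.

**Proposition 4.1** *For $w\ge2$ and $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate $F$ within $w-\epsilon$ on the networks $A^k_w$, $k\in\mathbb N$.*

**Proof** A Label Cover instance consists of a bipartite graph, an alphabet $\Sigma$ and a relation $R_e\subseteq\Sigma^2$ for each edge $e$. For every $\eta>0$ there is a fixed $\Sigma$ for which it is $\mathcal{NP}$-hard to decide whether some labelling of the vertices satisfies all edges, or every labelling satisfies at most a fraction $\eta^3$ of them [3, 17].

A point of $\Xi$ consists of distributions $\mu_u$ on $\Sigma$ for the vertices and distributions $\mu_e$ on $R_e$ for the edges, where $\mu_{uv}$ has marginals $\mu_u$ and $\mu_v$. The network has one stage for each pair of an edge $e$ and a map $g:\Sigma^2\to[w]$. Task $a\in[w]$ of this stage has duration $\mu_e(g^{-1}(a))$. Let $k$ be the number of stages. A satisfying labelling shows that $F=k$.

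In a no-instance, call $e$ *heavy* if $\mu_e$ has an atom of mass at least $\eta$. Label each vertex $u$ uniformly at random among the labels of $\mu_u$-mass at least $\eta$, or arbitrarily if there are none. Each heavy edge is satisfied with probability at least $\eta^2$, so at most a fraction $\eta$ of the edges is heavy.

If $e$ is not heavy and $g$ is uniformly random, the $w$ durations of stage $(e,g)$ have mean $1/w$, and their variances sum to at most $\eta$. Their expected maximum is thus at most $1/w+\sqrt\eta$. We conclude that $F\le k(1/w+\sqrt\eta+\eta)$, and the claim follows for small $\eta$. ∎

**Proposition 4.2** *Assume (H), and fix $j\ge1$, $\epsilon>0$ and $c'\ge 0$. There is no randomised $n^{j/(2j+1)-\epsilon}\ell^{\,c'}$-approximation on balanced networks of depth $j$.*

This gives the lower bound in Theorem 2.1(b). Choosing $j$ large gives the one in (c).

We reduce from the problem of finding a clique of size $k\ge2$ in a graph on $[N]$. Fix an integer $\gamma>(2j+2c')/\epsilon$, and set

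$$D=\lceil\log_2N\rceil+4,\quad q=(kD)^\gamma,\quad\delta=q^{-j-1},\quad p=kq/\delta,\quad r=2qp^2,\quad E=\lceil\log_2(qr^{kj})\rceil+2 .$$

Let $\mathcal Z=[r]^k$. For every *seed* $s\in[q]$, we draw independent uniformly random maps $h_s:[N]\to[r]$ and $g^i_s:\mathcal Z^i\to[q]$, $i\in[j]$. The appendix shows that the following properties hold with probability at least $14/15-j2^{-q}$.

**(P1)** Every $U\subseteq[N]$ with $|U|\le p$ satisfies $\sum_s|h_s(U)|\ge(q-D)|U|$.

**(P2)** For every $i$ and every word $(a_s)\in[q]^q$, fewer than $q$ points $\zeta\in\mathcal Z^i$ satisfy $g^i_s(\zeta)=a_s$ for at least $E$ seeds.

The first property allows us to decode short lists of hash values.

**Lemma 4.1** *Assume (P1), and let $T_s\subseteq[r]$ satisfy $\sum_s|T_s|\le p$. Then there are maps $\chi_s:[r]\to[N]$ such that every $u\in[N]$ has at most $2D$ seeds with $h_s(u)\in T_s$ and $\chi_s(h_s(u))\ne u$.*

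**Proof** Let $U$ contain the vertices $u$ with $h_s(u)\in T_s$ for more than $2D$ seeds. A subset $U'\subseteq U$ of size $p$ would satisfy $\sum_s|h_s(U')|\le(q-2D)p+p$, contrary to (P1). Hence $|U|<p$.

For nonempty $U'\subseteq U$, consider the pairs $(s,u)$ with $u\in U'$ such that another element of $U'$ has the same value under $h_s$. Their number is at most $2(q|U'|-\sum_s|h_s(U')|)\le2D|U'|$. Some $u\in U'$ therefore occurs in at most $2D$ pairs.

By repeatedly removing such an element and placing it last, we order $U$ so that each element collides with earlier ones for at most $2D$ seeds. Let $\chi_s(y)$ be the first $u\in U$ with $h_s(u)=y$, and an arbitrary vertex if there is none. The claim holds for $u\in U$ by the ordering, and for $u\notin U$ by the definition of $U$. ∎

**Proof of Proposition 4.2** A point of $\Xi$ specifies a distribution $\mu^{bc}_t$ of $(Z_1,\ldots,Z_j,u_b,u_c)\in\mathcal Z^j\times[N]^2$ for each $t=(t_0,\ldots,t_{j-1})\in[q]^j$ and each pair $b<c$ in $[k]$. We impose three families of linear constraints.

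1. With probability one, $u_b$ and $u_c$ are adjacent, and the entries $b$ and $c$ of each $Z_i$ equal $h_{t_{i-1}}(u_b)$ and $h_{t_{i-1}}(u_c)$.
2. The marginal $\mu_t$ of $(Z_1,\ldots,Z_j)$ does not depend on $(b,c)$.
3. For $0\le i<j$, the marginal of $(Z_1,\ldots,Z_i,u_b,u_c)$ does not depend on $t_i,\ldots,t_{j-1}$.

The network is balanced with $L_1=q^2$ and all other parameters equal to $q$, so that $n=q^{2j+1}$. Task $((t_0,t_1),a_1,t_2,a_2,\ldots,t_j,a_j)$ has duration

$$\mu_t\big\{g^i_{t_i}(Z_1,\ldots,Z_i)=a_i\ \text{ for all } i\in[j]\big\}.$$

If the graph has a $k$-clique, the corresponding point masses are feasible and give $F=q^{j+1}$.

Assume now that there is no $k$-clique and that (P1) and (P2) hold. Fix a point of $\Xi$ and a maximal chain. The chain is described by *answers* $a_i(t_0,\ldots,t_i)$, $i\in[j]$. Draw $t_0,\ldots,t_j$ uniformly at random, and draw $(Z_1,\ldots,Z_j)$ from $\mu_t$. The length of the chain is $q^{j+1}$ times the probability that all answers are *correct*, meaning that $a_i=g^i_{t_i}(Z_1,\ldots,Z_i)$.

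We reveal the variables in the order $t_0,Z_1,t_1,\ldots,Z_j,t_j$. By constraint 3, each seed is independent of the past. Call round $i$ *heavy* if the observed value of $Z_i$ has conditional probability at least $\delta$ given the past, and *light* otherwise.

*Heavy rounds are rare.* Condition on everything revealed before $t_{i-1}$, and let $\nu_s$ be the law of $Z_i$ when $t_{i-1}=s$. Let $T_s$ consist of all entries of the tuples with $\nu_s$-mass at least $\delta$. Then $\sum_s|T_s|\le p$, and Lemma 4.1 provides maps $\chi_s$.

Applying $\chi_s$ to the entries of such a tuple cannot produce a clique. Hence two of its entries, say $b<c$, are decoded to non-adjacent vertices. Under the conditioned law $\mu^{bc}_t$, this tuple can only occur if some $u\in\{u_b,u_c\}$ has $h_s(u)\in T_s$ and $\chi_s(h_s(u))\neq u$. The conditioned law of $(u_b,u_c)$ does not depend on $s$. By Lemma 4.1, the $\nu_s$-masses of the tuples charged to $(b,c)$ therefore sum to at most $4D$ over all $s$. Summing over the pairs, we find that round $i$ is heavy with conditional probability at most $2k^2D/q$.

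*After a light round, correct answers are rare.* Call round $i$ *exceptional* if $(Z_1,\ldots,Z_i)$ is one of the points that (P2) associates with the word $s\mapsto a_i(t_0,\ldots,t_{i-1},s)$. If round $i$ is not exceptional, its answer is correct with conditional probability at most $E/q$. Given the seeds, every value of $(Z_1,\ldots,Z_i)$ that involves a light round has probability less than $\delta$. The probability that round $i$ is exceptional and some round $l\le i$ is light is thus at most $q\delta$.

We now distinguish cases by the first light round $l$, with $l=j+1$ if there is none. With $\Delta=\max\{2k^2D,E\}$, all answers are correct with probability at most

$$jq\delta+\sum_{l=1}^{j+1}\Big(\frac{2k^2D}{q}\Big)^{l-1}\Big(\frac Eq\Big)^{j-l+1}\le(2j+1)\,\Delta^jq^{-j}.$$

Hence $F\le(2j+1)\Delta^jq$.

The instance has size $N^{\mathcal O(1)}(kD)^{\mathcal O(k)}\le f(k)N^{\mathcal O(1)}$. Both $\Delta$ and $\ell$ are $\mathcal O((kD)^2)$, with constants that depend on $j$ and $\gamma$. On a no-instance, the assumed approximation thus returns a bound of at most

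$$q^{j+1-\epsilon}\cdot\mathcal O\big((kD)^{2j+2c'}\big).$$

By the choice of $\gamma$, this is less than $q^{j+1}$ for large $N$. We can therefore decide the Clique instance with error probability at most $1/3+1/15+j2^{-q}$, which is below $0.45$ for large $N$. This contradicts (H). ∎

## 5 Upper Bounds

For $U\subseteq V$, let $\phi(x;U)=\max_{\xi\in\Xi}\sum_{v\in U}d_v(x;\xi)$. As in [19], $\phi$ is monotone and sub-additive in $U$, and $F(x)$ is the maximum of $\phi(x;C)$ over all chains $C$. By duality, we can minimise $\Phi(x)=\max_{U\in\mathcal U}\phi(x;U)$ with one linear program of polynomial size whenever the family $\mathcal U$ has polynomial size. This suffices for two cases of Theorem 2.1.

**Proposition 5.1** *For fixed $w$ and $k$, there is a deterministic $w$-approximation on $A^k_{w+1}$-free networks. There is a deterministic $2\sqrt n$-approximation on all networks.*

**Proof** For the first claim, let $\mathcal U$ consist of the unions of at most $k$ intervals that have width at most $w$. Then $|\mathcal U|=\mathcal O(n^{2k})$, and Dilworth's theorem gives $\Phi\le wF$.

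Apply Lemma 3.1 with $H=\mathrm P^{w+1}(\bullet)$. Any chain splits by rank into at most $k$ consecutive pieces. The intervals spanned by these pieces have width at most $w$ and are in series. Their union thus belongs to $\mathcal U$, and $F\le\Phi$. We return a minimiser $x$ of $\Phi$ and the bound $\Phi(x)$.

For the second claim, we use a greedy argument in the spirit of [4]. Remove chains of more than $\sqrt n$ tasks for as long as possible. Let $\mathcal U$ contain these at most $\sqrt n$ chains and all singletons. Every chain is covered by at most $2\sqrt n$ members of $\mathcal U$, so $\Phi\le F\le2\sqrt n\,\Phi$. We return a minimiser $x$ of $\Phi$ and the bound $2\sqrt n\,\Phi(x)$. ∎

The first claim uses only monotonicity and sub-additivity. It therefore extends to the ellipsoidal models of [19] that have exact tractable reformulations, with a convex program in place of the linear one.

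It remains to treat case (b). We first fix the allocation and consider a balanced network $B$ of depth $j$ with $n$ tasks and durations $d(\xi)$. Let $F=\max_\xi M_B(d(\xi))$ and $d_{\max}=\max_{v,\xi}d_v(\xi)$. We may assume that $d_{\max}>0$.

A *level-$i$ block* consists of the tasks with a given prefix $(t_1,a_1,\ldots,t_i,a_i)$. The only level-$0$ block is the *root*, and the level-$j$ blocks are the tasks. A level-$(i-1)$ block is a series composition of $L_i$ *stages*, each of which is a parallel composition of $w_i$ of its *children*. We abbreviate products by $w_{<i}=\prod_{l<i}w_l$, $w_{>i}=\prod_{l>i}w_l$ and so on.

For $\theta>0$ and $k_i\in[L_i]$, let $K_0$ be the polytope of all $(\xi,z)$, with one variable $z_v\ge0$ per block, that satisfy $\xi\in\Xi$, $z_{\mathrm{root}}=1$ and

$$\begin{aligned}
&\textstyle\sum_{u\in\sigma}z_u\le z_v&&\text{for each stage $\sigma$ of a block $v$},\\
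&\textstyle\sum_{u\text{ child of }v}z_u=k_iz_v&&\text{for each level-$(i-1)$ block $v$},\\
&\theta z_v\le d_v(\xi)&&\text{for each task $v$}.
\end{aligned}$$

We set $\bar k=\prod_ik_i$.

**Lemma 5.1** *There are $k_1,\ldots,k_j$ and $\theta=2^{-e}d_{\max}$ with an integer $0\le e\le\lambda$ such that $K_0$ contains a point with binary $z$, and $\theta\bar k\ge F/(8\lambda(2\lambda)^j)$.*

**Proof** Take a worst-case scenario and a longest chain. Its tasks of duration below $d_{\max}/(2n)$ contribute at most $F/2$. Grouping the others dyadically, we find $\theta$ and a chain $S$ of tasks of duration at least $\theta$ with $\theta|S|\ge F/(8\lambda)$.

For $i=j,\ldots,1$, we proceed as follows. Group the level-$(i-1)$ blocks that meet $S$ by the number of their children that meet $S$, rounded down to a power of two. Keep the group that contains the most tasks of $S$, and let $k_i$ be its power of two. Remove whole children from $S$ until exactly $k_i$ remain in each block.

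Before this step, all level-$i$ blocks that meet $S$ contain equally many tasks of $S$. The step therefore loses a factor of at most $2\lambda$, and it establishes the same property at level $i-1$. In the end $|S|=\bar k$, and we let $z$ indicate the blocks that meet $S$. ∎

We strengthen $K_0$ by lifting. Suppose that $K_r=\{y:s_h(y)\ge0\ \forall h\}$. Let $K_{r+1}$ be the set of linear functionals $\mathcal L$ on the polynomials in $y$ of degree at most two that satisfy

$$\mathcal L(1)=1,\qquad\mathcal L(s_h)\ge0,\qquad\mathcal L(s_hs_{h'})\ge0,\qquad\mathcal L(z_v^2)=\mathcal L(z_v)\qquad\forall h,h',v.$$

The map $\mathcal L\mapsto\mathcal L(y)$ sends $K_{r+1}$ into $K_r$, and we use it to regard $\xi$ and $z$ as affine functions on $K_{r+1}$. If $K_r$ is nonempty, Farkas' lemma gives

$$\mathcal L(ff')\ge0\quad\text{for all affine $f,f'$ that are non-negative on $K_r$.}\tag{1}$$

In particular, $K_{r+1}$ is bounded. Points with binary $z$ lift by evaluation. Since $j$ is fixed, $K_0,\ldots,K_j$ have polynomial size and at most $\bar m=(2mn)^{\mathcal O(1)}$ inequalities.

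The rounding of these polytopes requires an explicit form of the splitting property from [9].

**Lemma 5.2** *For a series-parallel network $N$ and weights $p\ge0$, we can compute $c,e\ge0$ such that $p_v=c_ve_v$ for all $v$, $M_N(e)\le\sum_vp_v$, and $c^\top z\le M_N(z)$ for all $z\ge0$.*

**Proof** For a single task, take $c=1$ and $e=p$. For a series composition, concatenate the vectors of the parts. For a parallel composition, let a part carry the fraction $\omega$ of the total weight. Multiply its vector $c$ by $\omega$ and divide its vector $e$ by $\omega$. On parts of weight zero, set both vectors to zero. Each operation preserves the three properties. ∎

Let $N$ be a series-parallel network whose elements are at most $n$ blocks. We call $N$ *$g$-admissible*, where $g\le n$, if it is a series composition of *groups* of at most $g$ elements each, and if

$$\sum_{v\in N}c_vz_v\le M_N(c)\qquad\text{on $K_0$ for all } c\ge0.\tag{2}$$

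We set $\kappa=128\ln(32\bar mn^3)=\mathcal O(\ell)$.

**Lemma 5.3** *Let $r<j$, let $K_r$ be nonempty, and let $N$ be $g$-admissible. In randomised polynomial time and with exponentially small failure probability, we can find $\hat y\in K_r$ such that $W=M_N(z(\hat y))$ satisfies*

$$\sum_{v\in N}\mathcal L(z_v)\le gW\qquad\text{and}\qquad\Big(\sum_{v\in N}\mathcal L(z_v)\Big)^2\le\kappa gW^3\qquad\forall\mathcal L\in K_{r+1}.$$

**Proof** We maximise several linear functions over $K_r$ and return the maximiser with the largest value of $M_N(z)$. One of these functions is $\sum_{v\in N}z_v$. It is at most $gM_N(z)$, which proves the first inequality. We prove the second in three steps, with $\eta=1/(16\bar mn^2)$.

*Step 1: random chains.* From each group $J$, independently select each element with probability $1/(2g)$, and no element with the remaining probability $p_J\ge1/2$. The selected elements form a chain $R$. Let $\varphi(R)$ be the maximum of $z(R)=\sum_{v\in R}z_v$ over $K_r$.

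We solve this problem for polynomially many samples and let $W_0$ be the largest value found. Then $W_0\le W$, and with high probability $\mathbb P(\varphi(R)>W_0)\le\eta$. From now on, $W_0$ is fixed.

Discard the functions $s_h$ that vanish on $K_r$, scale the others to have maximum one on $K_r$, and add $s_0=1$. If $\varphi(R)\le W_0$, duality provides multipliers $\pi_h(R)\ge0$ with

$$W_0-z(R)=\sum_h\pi_h(R)s_h\qquad\text{on }K_r .$$

We compute them by a fixed deterministic method. Evaluating the identity at a point with $s_h=1$ shows that $\pi_h(R)\le W_0\le n$. If $\varphi(R)>W_0$, we set $\pi(R)=0$. With $\mu_h=\mathbb E[\pi_h]$, we obtain

$$\sum_h\mu_hs_h\le W\qquad\text{on }K_r.\tag{3}$$

For $v$ in group $J$, define

$$\psi_v(R)=\frac{\mathbb 1[R\cap J=\emptyset]}{p_J}-2g\,\mathbb 1[v\in R]\in[-2n,2],\qquad b_{hv}=\mathbb E[\psi_v\pi_h].$$

Independence of the groups gives $\mathbb E[\psi_v\,(W_0-z(R))]=z_v$. The event $\varphi(R)>W_0$ contributes at most $2n^2\eta$ to this expectation. Hence $z_v\le2n^2\eta+\sum_hb_{hv}s_h$ on $K_r$.

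By Hoeffding's inequality, polynomially many fresh samples yield estimates $\tilde b_{hv}$ of all $b_{hv}$ with error at most $\eta$. Put $u_{hv}=\max\{\tilde b_{hv}-2\eta,0\}$. Then $b_{hv}\le u_{hv}+3\eta$, and $u_{hv}>0$ implies $b_{hv}\ge u_{hv}+\eta$. Since $2n^2\eta+3(\bar m+1)\eta\le1/2$, we conclude that

$$z_v\le\tfrac12+\sum_hu_{hv}s_h\qquad\text{on }K_r.\tag{4}$$

*Step 2: the vectors $u_h$ are short.* Suppose that $u_h\ne0$. Then $2\mu_h\ge b_{hv}\ge\eta$ for some $v$. Let $\nu$ be the distribution with density $\pi_h/\mu_h$ relative to the law of $R$. This density is at most $2n/\eta=32\bar mn^3$, so the relative entropy of $\nu$ is at most $\kappa/128$. Because the law of $R$ is a product over the groups, the relative entropies $\mathcal D_J$ of the marginals of $\nu$ also sum to at most $\kappa/128$.

For $v\in J$, write $\alpha=\nu(R\cap J=\emptyset)/p_J\le2$ and $\beta_v=2g\,\nu(v\in R)$. Then $b_{hv}=\mu_h(\alpha-\beta_v)$. If $u_{hv}>0$, we have $\beta_v<\alpha$ and

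$$\frac{u_{hv}^2}{\mu_h^2}\le8\big(\sqrt\alpha-\sqrt{\beta_v}\big)^2\le16\big(\sqrt\alpha-1\big)^2+16\big(\sqrt{\beta_v}-1\big)^2 .$$

Summing over $v\in J$ gives

$$\sum_{v\in J}\frac{u_{hv}^2}{\mu_h^2}\le32g\Big[p_J\big(\sqrt\alpha-1\big)^2+\frac1{2g}\sum_{v\in J}\big(\sqrt{\beta_v}-1\big)^2\Big]\le32g\,\mathcal D_J .$$

The last step uses the standard inequality $\sum(\sqrt{P'}-\sqrt P)^2\le\sum P'\ln(P'/P)$ for distributions $P$ and $P'$. Hence $\sum_vu_{hv}^2\le\kappa g\mu_h^2/4$ for every $h$.

*Step 3: new objectives.* Lemma 5.2 yields factorisations $u_{hv}^2=c_{hv}e_{hv}$. We maximise each $c_h^\top z$ over $K_r$, so that $c_h^\top z\le W$ on $K_r$. By (2) and Step 2, we also have $e_h^\top z\le\kappa g\mu_h^2/4$ on $K_r$. The Cauchy–Schwarz inequality now gives

$$u_h^\top z\le\tfrac12\mu_h\sqrt{\kappa gW}\qquad\text{on }K_r.\tag{5}$$

Multiply (4) by $z_v$, apply $\mathcal L$ and sum over $v$. Using $\mathcal L(z_v^2)=\mathcal L(z_v)$ together with (1), (5) and (3), we find

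$$\tfrac12\sum_v\mathcal L(z_v)\le\sum_h\mathcal L\big(s_h\,u_h^\top z\big)\le\tfrac12\sqrt{\kappa gW}\sum_h\mu_h\mathcal L(s_h)\le\tfrac12\sqrt{\kappa g}\,W^{3/2}.$$

This is the second inequality. ∎

We apply the lemma twice on each level. One application tries to complete a chain at once, and the other fixes only the choices of the current level.

**Algorithm 5.1** Rounding for fixed $\theta,k_1,\ldots,k_j$.

1. **Initialisation.** Find $y^0\in K_j$, and stop if there is none. Set $\mathcal S_0=\{\mathrm{root}\}$ and $i=1$.
2. **Task-Wise Rounding.** Let $N$ be the subnetwork of all tasks in the blocks of $\mathcal S_{i-1}$, with the stages of these blocks as groups. Apply Lemma 5.3 to $K_{j-i}$ with $g=w_iL_{>i}w_{>i}$, and record the result.
3. **Block-Wise Rounding.** Let $N$ consist of the children of the blocks in $\mathcal S_{i-1}$. Its groups are the stages, each of which is now a set of $w_i$ incomparable elements. Apply Lemma 5.3 to $K_{j-i}$ with $g=w_i$, and record the result $y^i$. Let $\mathcal S_i$ contain, from each group, one child that maximises $z_v(y^i)$.
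4. **Iteration.** If $i<j$, increase $i$ and go to Step 2. Otherwise, return the recorded point with the largest value of $M_B(z)$.

The blocks in $\mathcal S_i$ are pairwise in series. The stage constraints of $K_0$ imply (2) in Step 3 directly, and in Step 2 by induction from the tasks upwards. Both networks are therefore admissible.

**Proposition 5.2** *For a balanced network of fixed depth $j$, we can find in randomised polynomial time, with exponentially small failure probability, a scenario $\xi$ with*

$$M_B(d(\xi))\ge F\big/\big(n^{j/(2j+1)}\ell^{\,\mathcal O(1)}\big).$$

**Proof** We run Algorithm 5.1 for all parameter choices in Lemma 5.1 and keep the best scenario. Consider the choice whose existence the lemma asserts, for which $K_j$ is nonempty. Let $W^*$ be the value of $M_B(z)$ at the returned point, and define

$$\rho=\bar k/W^*,\qquad Y_i=\sum_{v\in\mathcal S_i}z_v(y^i),\qquad\rho_i=k_iY_{i-1}/Y_i .$$

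Then $Y_0=1$ and $Y_{i-1}=k_{<i}/\rho_{<i}$. Since $W^*\ge Y_j$, we have $\rho\le\prod_i\rho_i$.

In iteration $i$, we use Lemma 5.3 with $\mathcal L=y^{i-1}\in K_{j-i+1}$. In Step 3, the sum $\sum_{v\in N}\mathcal L(z_v)$ equals $k_iY_{i-1}$, and $W=Y_i$. Hence $Y_i>0$ and

$$\rho_i\le w_i,\qquad\rho_i^3\le\kappa\,w_i\,k_{\le i}/\rho_{<i}.\tag{6}$$

In Step 2, the sum equals $k_{\ge i}Y_{i-1}=\bar k/\rho_{<i}$, and $W\le W^*$. Hence

$$\rho^3\le\kappa\,w_iL_{>i}w_{>i}\,\bar k\,\rho_{<i}^2.\tag{7}$$

We multiply the second inequality of (6) by (7) and by $\rho/\rho_i\le\rho_{<i}\rho_{>i}$. Using $k_l\le L_l$ and $\rho_l\le w_l$, we obtain

$$\rho^4\rho_i^2\le\kappa^2\Big(\prod_lL_l\Big)^2\rho_{<i}^2\,w_i^2\,w_{>i}\,\rho_{>i}\le\kappa^2n^2 .$$

Thus $\rho_i\le\kappa n/\rho^2$ for every $i$. It follows that $\rho\le(\kappa n/\rho^2)^j$, that is, $\rho\le(\kappa n)^{j/(2j+1)}$. The scenario of the returned point has makespan at least $\theta W^*=\theta\bar k/\rho$, and Lemma 5.1 completes the proof. ∎

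We can now return to arbitrary networks and to the choice of the allocation.

**Proposition 5.3** *For fixed $j\ge1$ and $k\geq 2$, there is a randomised $n^{j/(2j+1)}\ell^{\,\mathcal O(1)}$-approximation on $T^k_{j+1}$-free networks.*

**Proof** For a given $x\in X$, apply Proposition 5.2 to each network $B_s$ of Corollary 3.1 with durations $\Pi_sd(x;\cdot)$. Among the resulting scenarios, choose the one with the largest makespan in $G$, together with a longest chain $C$. By re-optimising over $\Xi$, we may assume that the scenario $\xi$ is a vertex. Then

$$\sum_{v\in C}d_v(x;\xi)\ge F(x)/\rho\qquad\text{for a known }\rho=n^{j/(2j+1)}\ell^{\,\mathcal O(1)}.$$

For $\tau\ge0$, the polytope $X_\tau=\{x\in X:F(x)\le\tau\}$ is described by $X$ and one inequality of polynomial bit length for each chain and each vertex of $\Xi$. The ellipsoid method finds a point in $X_\tau$, or proves that there is none, with polynomially many separation queries [12].

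We answer a query $x\notin X$ with a violated inequality of $X$. For $x\in X$, we compute $(C,\xi)$ as above. If the length of $C$ exceeds $\tau$, this pair yields a violated inequality. Otherwise we stop, knowing that $F(x)\le\rho\tau$. For each $\tau$, we thus either find $x$ with $F(x)\le\rho\tau$ or learn that the optimal value exceeds $\tau$.

The optimal value is zero or lies in $[2^{-b},2^b]$ for a polynomially bounded $b$. We try $\tau=0,2^{-b},2^{-b+1},\ldots$ and return the first allocation found, together with the bound $\rho\tau$. This is a $2\rho$-approximation. ∎

If $1\le j(\mathcal G)=j<\infty$, then $\mathcal G$ excludes some $T^k_{j+1}$. If $w(\mathcal G)=w<\infty$, it excludes some $A^k_{w+1}$. Propositions 5.1 and 5.3 therefore give all upper bounds of Theorem 2.1.

## 6 Examples

The parameters $w(\mathcal G)$ and $j(\mathcal G)$ are easy to evaluate. If a class is defined by a list of forbidden subnetworks, each parameter is the minimum of its values for the individual members of the list. Forbidding a network that is not series-parallel leaves $j(\mathcal G)=\infty$, so it does not lower the exponent at all.

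Every value in our list occurs. Networks of width at most $w$ have $w(\mathcal G)=w$. The $T^2_{j+1}$-free networks have $j(\mathcal G)=j$, because $T^2_{j+1}$ is not a subnetwork of any $T^k_j$. This is clear for $j=0$. For $j\geq1$, a copy of $\mathrm P^2(T^2_j)$ in $T^k_j$ would lie in a single stage. Each of its two connected parts would then lie in a copy of $T^k_{j-1}$, which is impossible by induction.

Table 1 lists further examples. The five-task network in the sixth row consists of an isolated task and four tasks with $a\prec b$ and $a\prec c\prec e$. By the argument just given, it is contained in $T^k_3$ for large $k$ but in no $T^k_2$.

| class of networks | threshold |
|---|---|
| every interval is a chain (e.g., forests) | $1$ |
| subnetworks of the networks in Example 2.2 of [19] | $2$ |
| every interval has width at most $w$ | $w$ |
| sequences of stages, as in the hardness proof of [19] | $n^{1/3}$ |
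| interval orders, that is, no two independent two-task chains | $n^{1/3}$ |
| no copy of the five-task network described above | $n^{2/5}$ |
| series-parallel networks, or all networks | $n^{1/2}$ |

Table 1: Approximation thresholds in the sense of Theorem 2.1.

## 7 Conclusion

We classified the hereditary classes of temporal networks by the approximability of robust resource allocation under polyhedral uncertainty. Under the stated complexity assumptions, two parameters decide the answer. If the width of long sequences of stages is bounded, the threshold equals that width and is attained by one linear program. Otherwise, the exponent of the threshold is determined by the depth to which such sequences can be nested.

Two questions remain. Firstly, we do not know whether (H) can be replaced by $\mathcal P\ne\mathcal{NP}$, or whether the same exponents arise when $\Xi$ has only polynomially many inequalities in $n$. Secondly, Theorem 3.1 does not refer to the uncertainty set. It may therefore lead to similar classifications for other models of uncertain durations.

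## Appendix: Properties of the Random Maps

For (P1), fix a set $U$ of size $u\le p$ and reveal the $qu$ values $h_s(v)$, $v\in U$, one at a time. Each value repeats an earlier value of the same map with conditional probability at most $p/r$. If $U$ violates (P1), there are more than $Du$ repetitions. This has probability at most

$$(qu)^{Du}(p/r)^{Du}\le(qp^2/r)^{Du}=2^{-Du}.$$

Hence (P1) fails with probability at most $\sum_{u\ge1}(N2^{-D})^u\le1/15$.

For (P2), fix $i$ and a word $(a_s)$. A given point $\zeta$ agrees with the word for at least $E$ seeds with probability at most $\binom qEq^{-E}\le1/E!\le2^{1-E}$. These events are independent for distinct points. We take a union bound over $i$, the $q^q$ words and the sets of $q$ points. It shows that (P2) fails with probability at most

$$j\,q^q\big(r^{kj}2^{1-E}\big)^q\le j\,2^{-q}.$$
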